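# Utility Maximization Speeds Up Estimation of the Cost of Living When There Are Three or More Goods: Exact Rates for an Indifference Surface and Its Elasticities

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can an indifference surface, and the elasticities of substitution along it, be recovered from a demand system of unknown functional form? We find the exact minimax rates when a utility maximizer's budget shares for $N$ goods are observed with additive error at $n$ independent, exogenous budgets whose density is bounded above and below.

Suppose that each indifference surface has a known order of smoothness $m>2$, that shares are bounded away from zero, and that nothing is assumed about income effects. The rate for an elasticity at given prices and a randomly drawn income is then $n^{-(m-2)/(3m+N-3)}$, while the cost of living has no uniformly consistent estimator.

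If instead all goods are normal and no smoothness is assumed, the rate for the cost of living is $n^{-1/3}$ for $N\le3$, $(\log^2n/n)^{1/3}$ for $N=4$, and $n^{-1/(N-1)}$ for $N\ge5$. If shares have known smoothness $\beta>1$, it is $n^{-\beta/(2\beta+1)}$ for $N\le3$ and $n^{-(\beta+1)/(2\beta+N)}$ for $N\ge4$. Without Slutsky symmetry the corresponding path integral cannot be estimated faster than $n^{-\beta/(2\beta+N-1)}$. The cost of living rates are attained when the density of budgets is known or sufficiently smooth.

## 1. Introduction and Main Results

Let there be $N\ge2$ goods, put $d=N-1$, and take the last good as numeraire. Let $p$ be the $d$-vector of log relative prices and $w$ the log of total expenditure, and call $x=(p,w)$ a budget. Let $s(x)$ be the vector of budget shares of the first $d$ goods, taken to be a Borel function.

By a consumer we mean one who maximizes a continuous, locally nonsatiated utility function. Let $e_x(z)$ be the log of the least expenditure that yields, at log prices $z$, the utility attained at $x$. We call the graph of $e_x$ the indifference surface through $x$. By standard duality (Mas-Colell, Whinston, and Green, 1995, Ch. 3), $e_x(p)=w$, and of two distinct surfaces one lies wholly above the other. Each $e_x$ is Lipschitz with constant one, and wherever it is differentiable Shephard's lemma gives

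$$\nabla e_x(z)=s(z,e_x(z)).\tag{1}$$

Two quantities are of interest. The first is the Allen elasticity of substitution

$$\sigma_{ij}(x)=1+\frac{\partial_i\partial_je_x(p)}{s_i(x)s_j(x)}-\frac{1\{i=j\}}{s_i(x)},\qquad 1\le i,j\le d.$$

The second is the log cost of living index for a move from $x^0=(p^0,w^0)$ to prices $p^1\ne p^0$,

$$\theta=e_{x^0}(p^1)-w^0 .$$

El Badawi, Gallant, and Souza (1983) proved that the Fourier flexible form estimates $\sigma_{ij}$ consistently. Their economic premise is that elasticities of substitution do not vary erratically. They impose it by bounding all derivatives of the indirect utility function through the third order, which restricts income effects too. They also point out that what is really being sought is an ordinal version of the indirect utility function. The map $x\mapsto e_x(p^1)$ is such a version, and estimating its value at $x^0$ is the same as estimating $\theta$.

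We ask how much accuracy their premise buys when it is imposed only along indifference surfaces, and how accurately the ordinal function itself can be found.

Let $\mathcal P$ be a bounded, open, convex set that contains $p^0$ and $p^1$ and has diameter $\Delta$. Let $J$ be a compact interval of positive length containing $w^0$. Let $I$ be a bounded open interval containing every point within $2\Delta$ of $J$, and put $\mathcal X=\mathcal P\times I$. This margin keeps the surfaces of interest inside the region that is sampled.

**Assumption 1.** The data are $(x_t,y_t)$, $t=1,\dots,n$, with $y_t=s(x_t)+\xi_t$. The $x_t$ are independent draws from a density $\mu$ on $\mathcal X$ that lies between two positive constants. The errors $\xi_t$ are independently and identically distributed, are independent of the budgets, and have mean zero and finite variance. They have a density whose square root has a square integrable gradient.¹

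Say that a function has *smoothness* $\beta>0$ if its derivatives of order $k=\lceil\beta\rceil-1$ exist and are Hölder continuous with exponent $\beta-k$ and constant $b$. The number $b>0$ is fixed but arbitrary.

**Definition.** For $m\ge1$ and $r\ge0$, $\mathcal G(m,r)$ is the class of consumers for whom

(a) every $e_x$ has smoothness $m$ on $\mathcal P$, and

(b) for every $p\in\mathcal P$ the Engel curve $w\mapsto s(p,w)$ has smoothness $r$.

Condition (a) is dropped when $m=1$, and condition (b) is dropped when $r=0$.

Condition (a) concerns one surface at a time and does not compare neighboring surfaces. Condition (b) with $r=1$ says that income effects are bounded. It holds, with a known constant, whenever all goods are normal.²

Fix $0<\alpha\le0.05$. The *best accuracy* for a quantity over a class is the infimum of those $\delta$ for which some estimator errs by more than $\delta$ with probability at most $\alpha$, whichever member of the class generates the data. It is the half-length of the shortest confidence interval of fixed length. "Of order" will mean bounded above and below by positive multiples for large $n$. Put

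$$\gamma=\min\Big\{m,\frac{m-1}{r}\Big\},\qquad h_n=n^{-1/(2m+\gamma+N-3)},$$

with $\gamma=m$ when $r=0$.

**Theorem 1.** *Let Assumption 1 hold, and let $m>2$ and $r\ge0$. Consider the consumers in $\mathcal G(m,r)$ whose shares at prices $p^0$ are at least $s_0$, where $0<s_0<1/N$. Let $w$ be drawn uniformly from $J$, independently of the sample, and be revealed to the estimator. Then the best accuracy for $\sigma_{ij}(p^0,w)$ is of order $h_n^{m-2}$. In particular, with no assumption on income effects it is of order*

$$n^{-(m-2)/(3m+N-3)} .$$

*If $r>(m-1)/m$, the order $h_n^{m-2}$ also obtains at each fixed $w\in J$.*

The mere fact that indifference surfaces do not cross is therefore worth $(m-1)/m$ derivatives in income. With $r=0$ the exponent tends to $1/3$ as $m$ grows, whatever the number of goods.

For the cost of living and $r\ge1$ define

$$\delta_n=\begin{cases}n^{-r/(2r+1)}&\text{if }N\le3,\\ (\log^2n/n)^{1/3}&\text{if }N=4\text{ and }r=1,\\ h_n^m&\text{otherwise.}\end{cases}$$

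In every case $h_n^m=O(\delta_n)$. To attain $\delta_n$ we need some knowledge of the design.

**Assumption 2.** Either $\mu$ is known, or it has a known order of smoothness $\kappa$ such that $h_n^{m-1}n^{-\kappa/(2\kappa+N)}=O(\delta_n)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $m\ge1$ and $r\ge1$. The best accuracy for $\theta$ over $\mathcal G(m,r)$ is of order $\delta_n$.*

**Corollary.** *Let Assumption 1 hold, and let $\mu$ be known or have the smoothness $\kappa$ shown below. Over the consumers described in each row, the best accuracy for $\theta$ has the following order.*

| Prior knowledge | $N=2,3$ | $N=4$ | $N\ge5$ | $\kappa$ |
|---|---|---|---|---|
| All goods are normal | $n^{-1/3}$ | $(\log^2n/n)^{1/3}$ | $n^{-1/(N-1)}$ | $N$ |
| $s$ has smoothness $1$ in $(p,w)$ | $n^{-1/3}$ | $(\log^2n/n)^{1/3}$ | $n^{-2/(N+2)}$ | $1$ |
| $s$ has smoothness $\beta>1$ in $(p,w)$ | $n^{-\beta/(2\beta+1)}$ | $n^{-(\beta+1)/(2\beta+4)}$ | $n^{-(\beta+1)/(2\beta+N)}$ | $1$ |

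The first row rests on economic restrictions alone, and demand may be discontinuous in prices. In every row three goods are no harder than two.

The last theorem shows what happens when a hypothesis is removed. For a share function that need not come from a consumer, define $\theta=W(1)-w^0$, where

$$W'(t)=(p^1-p^0)'s\big(p^0+t(p^1-p^0),W(t)\big),\qquad W(0)=w^0.\tag{2}$$

For a consumer with Lipschitz shares this agrees with the earlier definition, by (1).

**Theorem 3.** *Let Assumption 1 hold, with $\mu$ known.*

*(a) If $r=0$ in Theorem 1 and $w$ is fixed, the best accuracy for $\sigma_{ij}(p^0,w)$ is bounded away from zero.*

*(b) For every $m\ge1$ and $r<1$, the best accuracy for $\theta$ over $\mathcal G(m,r)$ is bounded away from zero.*

*(c) Consider the share functions of smoothness $\beta\ge1$ in $(p,w)$ whose Slutsky matrix is negative semidefinite but not necessarily symmetric. The best accuracy for $\theta$ over this class is at least a positive multiple of $n^{-\beta/(2\beta+N-1)}$.*

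Comparing (c) with the Corollary, utility maximization improves the rate by a power of $n$ for every $N\ge3$ and $\beta\ge1$.

When $r=m-1$, Theorem 1 gives the rate of Stone (1980). When $r>(m-1)/m$ its exponent is the one familiar from anisotropic regression (Kerkyacharian, Lepski, and Picard, 2001), although here the smooth directions are curved and unknown. Lewbel and Pendakur (2009) and Pendakur and Sperlich (2010) also organize estimation around unobserved utility levels, with parametric price effects.

The established way to estimate $\theta$ is to insert an estimate of demand in (2); see Hausman and Newey (1995), Vanhems (2006), and, for endogenous prices, Chen and Christensen (2018). That method serves when $N=2$, and we claim no novelty for that case. Haag, Hoderlein, and Pendakur (2009) impose Slutsky symmetry on estimates of demand itself. Mas-Colell (1977) showed the role of a Lipschitz condition in income in recovering preferences, and Hosoya (2024) shows how consistency passes from demand to utility.

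Two known ideas lie behind Theorem 2. Data on derivatives can improve the rate for a function (Hall and Yatchew, 2007), and noisy differences are best combined over many paths (Barooah and Hespanha, 2007). To our knowledge Theorem 1 with unrestricted income effects and Theorem 2 with $N\ge3$ are new.

The estimators below use $m$, $r$, $b$, $\alpha$, and the bounds on $\mu$. We do not treat adaptation to these, sharp constants, or the cost of living when Assumption 2 fails. The remaining sections contain the proofs.

## 2. Structure of the Problem

If the surface $e=e_x$ were known approximately, the observations in a thin band around it would, by (1), be noisy observations on $\nabla e$. Integrating them would give a better surface, hence a better band, and so on. Lemmas 1 and 2 control the error caused by misplacing the band. Lemma 3 supplies a good way to integrate.

The letters $C$ and $c$ denote positive constants that depend neither on $n$ nor on the consumer. Throughout, $n$ is large.

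**Lemma 1.** *Let every $e_x$ have smoothness $m>1$. Let $h\le1$ be such that the ball $B$ of radius $h$ about $p^0$ lies in $\mathcal P$, and let $\lambda\ge3$. Then for all $w\in J$ outside a set of measure at most $C/\lambda$, the surface $e=e_{(p^0,w)}$ satisfies*

$$|s(p,w')-\nabla e(p)|\le C_1\Big(\frac\lambda h\,|w'-e(p)|+h^{m-1}\Big)$$

*for all $w'$ and all $p$ with $|p-p^0|\le h/(C_1\lambda)$. The constants do not depend on $h$ or $\lambda$.*

**Proof.** Let $F(w)$ be the average of $e_{(p^0,w)}$ over $B$. Because the surfaces are ordered, $F$ is nondecreasing. Also $|F(w)-w|\le1$, so the measure $dF$ has bounded mass on the points within distance one of $J$. By the Hardy–Littlewood maximal inequality, for $w\in J$ outside a set of measure $C/\lambda$,

$$|F(\tilde w)-F(w)|\le\lambda|\tilde w-w|\tag{3}$$

whenever $|\tilde w-w|\le1$. For $|\tilde w-w|>1$, (3) holds because $\lambda\ge3$.

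Fix such a $w$. Let $\tilde e$ be the surface through $(p,w')$ and put $g=\tilde e-e$. Since $g$ does not change sign, (3) with $\tilde w=\tilde e(p^0)$ shows that the average of $|g|$ over $B$ is at most $\lambda|g(p^0)|$.

On $B$, $g$ is within $Ch^m$ of its Taylor polynomial, and their gradients differ by at most $Ch^{m-1}$. All norms on the polynomials of a given degree are equivalent. Hence, with $C_0\ge1$,

$$L:=\sup_B|\nabla g|\le C_0\big(\lambda|g(p^0)|/h+h^{m-1}\big).$$

Now $|g(p^0)|\le|g(p)|+L|p-p^0|$. If $|p-p^0|\le h/(2C_0\lambda)$, it follows that

$$L\le2C_0\big(\lambda|g(p)|/h+h^{m-1}\big).$$

Finally, $g(p)=w'-e(p)$ and $\nabla g(p)=s(p,w')-\nabla e(p)$. □

The next lemma says that within a band shares follow a polynomial regression, up to an error proportional to the displacement $v$ of the band. Note that a bounded Engel curve of smoothness $r\ge1$ has bounded derivatives of lower order, and so is Lipschitz with constant $C$.

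**Lemma 2.** *Let the consumer be in $\mathcal G(m,r)$ with $m>1$. Put $h=h_n$, $\tau=h^\gamma$, and $e=e_{(p^0,w)}$. If $r\le(m-1)/m$, fix $\lambda$ and let $w\in J$ lie outside the exceptional set of Lemma 1. Then there are constants $A$ and $\eta_0>0$, and a vector $\Pi(p,y)$ of polynomials of degree at most $q=q(m,r)$, such that*

$$|s(p,e(p)+y+v)-\Pi(p,y)|\le A\,(h^{m-1}+|v|/h)\tag{4}$$

*for $|p-p^0|\le\eta_0h$, $|y|\le\tau$, and all $v$. If $r>(m-1)/m$, this holds at every $(p^0,w)$, with constants that are uniform over compact subsets of $\mathcal X$.*

**Proof.** If $r\le1$, let $\Pi$ be the Taylor polynomial of $\nabla e$ at $p^0$. When $r\le(m-1)/m$ we have $\tau=h^m$, and (4) follows from Lemma 1. When $(m-1)/m<r\le1$ it follows from

$$|y+v|^r\le2\tau^r+\tau^{r-1}|v|,$$

since $\tau^r=h^{m-1}$ and $\tau^{r-1}\le1/h$.

Let $r>1$. As $s$ is Lipschitz in income, it is enough to treat $v=0$. Write $p_t=p^0+t(p-p^0)$ and

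$$E(p,u)=e_{(p^0,w+u)}(p),\qquad H(p,u)=\nabla_pE(p,u)=s(p,E(p,u)).$$

By (1), $t\mapsto E(p_t,u)$ solves an ordinary differential equation with initial value $w+u$. Hence

$$\partial_uE(p,u)=\exp\int_0^1(p-p^0)'\,\partial_ws(p_t,E(p_t,u))\,dt .$$

By induction on the order of differentiation, $E$, and so $H$, has smoothness $r$ in $u$ with a bounded constant and a bounded first derivative. Also $H$ has smoothness $m-1$ in $p$.

Interpolate $H$ in $u$ at $\lceil r\rceil$ equally spaced points of $[-2\tau,2\tau]$, and replace the value at each point by its Taylor polynomial in $p$. This yields a polynomial $\tilde H$ with

$$|H-\tilde H|\le C(\tau^r+h^{m-1})\le Ch^{m-1}\qquad\text{for }|p-p^0|\le h,\ |u|\le2\tau .$$

It remains to express $u$ in terms of $y=E(p,u)-e(p)$. We have $y=u+R(p,u)$, where

$$R(p,u)=\int_0^1(p-p^0)'[H(p_t,u)-H(p_t,0)]\,dt .$$

The function $R$ vanishes at $u=0$ and is Lipschitz in $u$ with constant $Ch$. Thus $|y|\le\tau$ implies $|u|\le2\tau$. Replacing $H$ by $\tilde H$ gives a polynomial $\tilde R$ with $|R-\tilde R|\le Ch^m$.

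Define polynomials in $(p,y)$ by $u_0=y$ and $u_{k+1}=y-\tilde R(p,u_k)$. Since $h^m\le h\tau$, they stay in $[-2\tau,2\tau]$, and

$$|u_{k+1}-u|\le Ch|u_k-u|+Ch^m .$$

For $k=\lceil m\rceil$ this gives $|u_k-u|\le Ch^m$. Take $\Pi=\tilde H(p,u_k)$. □

In a linear model an estimable function usually has many unbiased linear estimators, and one looks for an estimator with small variance. The situation here is the same. A difference of values of $e$ can be written as an integral of $\nabla e$ in many ways. Equation (2) puts all the weight on one line. The next lemma, a dyadic form of Sobolev's integral representation (Brenner and Scott, 2008, Ch. 4), spreads it over a ball.

**Lemma 3.** *Let $B\subset\mathcal P$ be a ball of radius $\rho$, and put $\ell_j=2^{-j}\rho$. For $p\in B$ and $j\ge0$ there are vector fields $V_{p,j}(z)$, measurable in $(p,z)$, that vanish unless $z\in B$ and $|z-p|\le4\ell_j$, and that satisfy $|V_{p,j}|\le C\ell_j^{1-d}$. For every $e=e_x$ of a consumer in $\mathcal G(m,r)$ and every $M\ge0$,*

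$$\Big|e(p)-\bar e-\sum_{j=0}^M\int V_{p,j}'\nabla e\Big|\le C\ell_M^m ,$$

*where $\bar e$ is the average of $e$ over $B$. The fields do not depend on $e$, and $C$ does not depend on $\rho$.*

**Proof.** Let $\phi_p$ be the polynomial of degree less than $m$ such that $\int_B\pi\phi_p=\pi(p)$ for all polynomials $\pi$ of degree less than $m$. By scaling, $|\phi_p|\le C\rho^{-d}$ on $B$. Put

$$Q(t)=\int_Be(p+t(z-p))\,\phi_p(z)\,dz .$$

Taylor's theorem gives $|Q(t)-e(p)|\le C(t\rho)^m$. When $m=1$ this is just the Lipschitz property of $e$. For $j\ge1$,

$$Q(2^{-j})-Q(2^{1-j})=-\int_{2^{-j}}^{2^{1-j}}\!\!\int_B(z-p)'\nabla e(p+t(z-p))\,\phi_p(z)\,dz\,dt .$$

Taking $p+t(z-p)$ as the variable of integration turns the right side into $\int V_{p,j}'\nabla e$, with the stated support and bound.

Lastly, $\int_B\phi_p=1$, so

$$Q(1)-\bar e=\frac1{|B|}\int_B\int_B\int_0^1(z-\tilde z)'\nabla e(\tilde z+t(z-\tilde z))\,\phi_p(z)\,dt\,dz\,d\tilde z .$$

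If $z$ and $\tilde z$ are independent and uniform on $B$, then $\tilde z+t(z-\tilde z)$ has density at most $2^d/|B|$ for every $t$. So this expression is $\int V_{p,0}'\nabla e$ with $|V_{p,0}|\le C\rho^{1-d}$. Summing over $j$ completes the proof. □

Each revision of the band will use fresh observations. This costs only a constant factor.

**Lemma 4.** *Let $t_n\ge1/n$. Suppose that an estimate starts with bounded error. Suppose also that $\nu$ fresh observations, for any $n/\log^3n\le\nu\le n$, turn an error $D$ into an error of at most $D/2+C(n/\nu)^{1/2}t_n$. Then any fixed fraction of the sample suffices to reach error $O(t_n)$.*

**Proof.** Make $\lceil\log_2n\rceil$ revisions, and give the $k$-th from the last $\lfloor cn/k^2\rfloor$ observations, with $c$ small. The final error is at most $C/n+Ct_n\sum_kk2^{-k}$. □

## 3. Attainment of the Rates

We can now prove the upper bound in Theorem 1. Choose $\lambda$ so that the exceptional set of Lemma 1 has probability at most $\alpha/2$, and fix a $w$ to which Lemma 2 applies. Keep the notation of that lemma. Let $B$ be the ball of radius $\rho=\eta h$ about $p^0$, where the constant $\eta\le\eta_0$ is chosen below.

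The current estimate of $\nabla e$ is a vector of polynomials $\hat s(p)$ with $\sup_B|\hat s|\le2$. Initially $\hat s=0$. Put

$$f(p)=w+\int_0^1(p-p^0)'\hat s\big(p^0+t(p-p^0)\big)\,dt,\qquad D=\sup_B|\hat s-\nabla e| .$$

Then $|f-e|\le\rho D$ on $B$.

From $\nu$ fresh observations keep those with $p_t\in B$ and $|w_t-f(p_t)|\le\tau$. Regress $y_t$ on all monomials of degree at most $q$ in $(p_t-p^0)/\rho$ and $(w_t-f(p_t))/\tau$. The new $\hat s$ is the fitted polynomial with its last argument set to zero. If its supremum on $B$ exceeds two, replace it by zero. This cannot increase the error, because $|\nabla e|\le1$.

Condition on the earlier observations and put $M=\nu\rho^d\tau$. The band lies in $\mathcal X$, and the rescaled variables range over a fixed cylinder. The matrix of sums of products of the regressors, divided by $M$, therefore has an expectation whose eigenvalues lie between two positive constants. Its entries have variance at most $C/M$. So, except with probability $\min\{1,C/M\}$, its own eigenvalues lie between two positive constants, and at most $CM$ observations are kept.

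Apply (4) with $y=w_t-f(p_t)$ and $v=f(p_t)-e(p_t)$. At every observation kept, $s(x_t)$ is within $A(h^{m-1}+\eta D)$ of $\Pi(p_t,w_t-f(p_t))$. On the event just described, the fitted polynomial thus differs from $\Pi$ by at most $C_2A(h^{m-1}+\eta D)$, plus a term linear in the errors whose expected supremum is at most $CM^{-1/2}$. The constant $C_2$ does not depend on $\eta$. Off that event the new error is at most three.

Since $|\Pi(p,0)-\nabla e(p)|\le Ah^{m-1}$ by (4), we obtain

$$\mathrm E\,D_{\rm new}\le C_2A\eta\,\mathrm E\,D+Ch^{m-1}+CM^{-1/2}.$$

Take $\eta=\min\{\eta_0,1/(2C_2A)\}$. The definition of $h_n$ gives $nh^d\tau=h^{-2(m-1)}$, so $M^{-1/2}\le C(n/\nu)^{1/2}h^{m-1}$. Lemma 4 yields

$$\mathrm E\sup_B|\hat s-\nabla e|\le Ch_n^{m-1}.\tag{5}$$

So far only $m>1$ has been used. Now let $m>2$. The difference between $\hat s$ and the Taylor polynomial of $\nabla e$ is a polynomial of bounded degree. Its derivatives at $p^0$ are therefore at most $C/\rho$ times its supremum on $B$, which gives

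$$\mathrm E\,|\partial_j\hat s_i(p^0)-\partial_i\partial_je(p^0)|\le Ch_n^{m-2}.$$

The second derivatives of $e$ at $p^0$ are bounded, because $|\nabla e|\le1$ and $e$ has smoothness $m$. The shares are at least $s_0$. Substitute $\hat s(p^0)$ and $\partial_j\hat s_i(p^0)$ in the formula for $\sigma_{ij}$. By Markov's inequality the error is at most $Ch_n^{m-2}$ with probability at least $1-\alpha/2$, as required. □

We turn to the upper bound in Theorem 2. Write $e=e_{x^0}$. Cover the segment from $p^0$ to $p^1$ by a chain of overlapping closed balls in $\mathcal P$, all of a fixed radius $\rho$ chosen below. Give each ball its own fraction of the sample. Since $e(p^0)=w^0$ is known, it is enough to prove the following claim and apply it to one ball after another.

*Let $z^0\in B$, and let $\hat w$, computed from earlier observations, satisfy $\mathrm E|\hat w-e(z^0)|\le C\delta_n$. Then there is an estimator $f$ with $\sup_{p\in B}\mathrm E|f(p)-e(p)|\le C\delta_n$.*

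Let the current estimate $f$ take values in $[w^0-\Delta,w^0+\Delta]$, as $e$ does, and put $D=\sup_B\mathrm E|f-e|$. Initially $f=w^0$. Given $\nu$ fresh observations, choose $M$ so that $h_\nu\le\ell_M<2h_\nu$, and put

$$\tau_j=\Delta\,(\nu\ell_j^d)^{-1/(2r+1)},\qquad j=0,\dots,M.$$

When $N=4$ and $r=1$, divide each $\tau_j$ by $(\log\nu)^{1/3}$. Since $\nu h_\nu^d\ge1$, we have $\tau_j\le\Delta$.

Let $K$ be a bounded function supported in $[-1,1]$, with integral one and with vanishing moments of orders $1,\dots,\lceil r\rceil$. Suppose first that $\mu$ is known, and define

$$H_p(z,w)=\sum_{j=0}^MV_{p,j}(z)\,\frac1{\tau_j}K\Big(\frac{w-f(z)}{\tau_j}\Big),\qquad T(p)=\frac1\nu\sum_t\frac{H_p(x_t)'y_t}{\mu(x_t)} .$$

The band is thus thick near $p$ and thin far from it. The weight $H_p$ vanishes outside a fixed compact subset of $\mathcal X$. The new estimate is $\hat w+T(p)-T(z^0)$, truncated to $[w^0-\Delta,w^0+\Delta]$.

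Given the earlier observations, the mean of $T(p)$ is

$$\int H_p's=\sum_j\int V_{p,j}(z)'\big[s(z,f(z))+O(\tau_j^r)\big]\,dz .$$

By (1) and the Lipschitz property in income, $|s(z,f(z))-\nabla e(z)|\le C|f(z)-e(z)|$ for almost every $z$. Also $\int|V_{p,j}|\le C\ell_j$ and $\sum_j\ell_j\le2\rho$.

The conditional variance of $T(p)$ is at most $C\nu^{-1}\int|H_p|^2$. Put $v_j=\ell_j^{2-d}/\tau_j$. For $i\le j$, the product of the $i$-th and $j$-th terms of $H_p$ has absolute integral at most

$$C\ell_i^{1-d}\ell_j(\tau_i\tau_j)^{-1/2}=C\,2^{-(j-i)d/2}(v_iv_j)^{1/2}.$$

Hence $\int|H_p|^2\le C\sum_jv_j$. Combining these bounds with Lemma 3,

$$\mathrm E\,|T(p)-(e(p)-\bar e)|\le C_3\rho D+C\Big[\ell_M^m+\sum_j\ell_j\tau_j^r+\Big(\frac1\nu\sum_jv_j\Big)^{1/2}\Big],\tag{6}$$

where $C_3$ does not depend on $\rho$.

We check that the bracket is $O(\delta_\nu)$. Apart from the case $N=4$, $r=1$, both $\ell_j\tau_j^r$ and $(v_j/\nu)^{1/2}$ are constant multiples of

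$$\nu^{-r/(2r+1)}\,\ell_j^{\,1-dr/(2r+1)} .$$

At $j=M$ this is of order $h_\nu^m$. There are three cases.

- If $d\le2$, the power of $\ell_j$ is positive and the term $j=0$ dominates. The bracket is $O(\nu^{-r/(2r+1)})$.
- If $d>2+1/r$, the power is negative and the term $j=M$ dominates. The bracket is $O(h_\nu^m)$.
- If $d=3$ and $r=1$, then $\ell_j\tau_j$ is of order $(\nu\log\nu)^{-1/3}$ and $v_j$ is its reciprocal. As $M=O(\log\nu)$ and $h_\nu^m=\nu^{-1/3}$, the bracket is $O((\log^2\nu/\nu)^{1/3})$.

Choose $\rho\le1/(4C_3)$. Applying (6) at $p$ and at $z^0$ gives

$$D_{\rm new}\le D/2+C\delta_n+C\delta_\nu .$$

In all cases $\delta_\nu\le C(n/\nu)^{1/2}\delta_n$, so Lemma 4 proves the claim when $\mu$ is known.

If $\mu$ is unknown, use three independent batches of size $\nu$ at each revision. From the first compute a kernel estimate $\tilde\mu$, truncated to the bounds on $\mu$. Its mean absolute error is $O(\nu^{-\kappa/(2\kappa+N)})$, uniformly on compact subsets of $\mathcal X$. From the second compute a bounded estimate $\tilde s$ with mean absolute error $O(h_\nu^{m-1})$, uniformly on the same sets. This is provided by (5) if $m>1$, and by $\tilde s=0$ if $m=1$. From the third compute

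$$T(p)=\int H_p'\tilde s+\frac1\nu\sum_t\frac{H_p(x_t)'(y_t-\tilde s(x_t))}{\tilde\mu(x_t)},$$

a correction of the kind used by Robins, Rotnitzky, and Zhao (1994).

The variance bound is unchanged. The conditional mean changes by $\int H_p'(s-\tilde s)(\mu/\tilde\mu-1)$. Since $f$, $\tilde s$, and $\tilde\mu$ are independent and $\int|H_p|\le C$, this has expected absolute value at most $Ch_\nu^{m-1}\nu^{-\kappa/(2\kappa+N)}$. By Assumption 2 that is $O(\delta_\nu)$. □

The upper bounds in the Corollary follow, with $b$ enlarged if necessary. Consumers with normal goods belong to $\mathcal G(1,1)$, and $\kappa=N$ gives $n^{-\kappa/(2\kappa+N)}=n^{-1/3}=O(\delta_n)$. If $s$ has smoothness $\beta\ge1$, repeated use of (1) puts the consumer in $\mathcal G(\beta+1,\beta)$. Then $h_n=n^{-1/(2\beta+N)}\ge n^{-1/(N+2)}$, so $\kappa=1$ satisfies Assumption 2.

## 4. The Rates Cannot Be Improved

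We use the standard two-point argument (Tsybakov, 2009, Ch. 2). Under Assumption 1, the squared Hellinger distance between the samples generated by share functions $s$ and $\tilde s$ is at most $Cn\int_{\mathcal X}|s-\tilde s|^2$. So there is a $c_0>0$ such that

$$\int_{\mathcal X}|s-\tilde s|^2\le c_0/n\tag{7}$$

makes the total variation distance at most $1/2$. Any estimator then errs by at least half the difference between the two true values, with average probability at least $1/4$.

The alternatives must be genuine consumers. Let $a=(1/N,\dots,1/N)'\in R^d$, and perturb the Cobb–Douglas log expenditure function:

$$e(p,u)=w^0+a'(p-p^0)+u+f(p,u).\tag{8}$$

Here $f$ is smooth and bounded, vanishes for $p$ outside a compact set, and has $1+\partial_uf$ between two positive constants. There is an $\varepsilon_0>0$, depending only on $N$, such that (8) belongs to a consumer whenever³

$$|\nabla_pf|\le\varepsilon_0\quad\text{and every eigenvalue of }\nabla_p^2f\text{ is at most }\varepsilon_0.\tag{9}$$

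That consumer's shares are $a+\nabla_pf(p,u)$, where $u$ solves $e(p,u)=w$.

Let $\psi$ be smooth and supported in the unit ball. Let $\varphi$ be smooth and supported in $(-1,1)$, with $0\le\varphi\le1$, $|\varphi'|\le4$, and $\varphi=1$ on $[-\frac12,\frac12]$. For $\ell,\tau\le1$ and finitely many $\omega_k\in\{0,1\}$, consider

$$f(p,u)=\delta\,\psi\Big(\frac{p-z}{\ell}\Big)\sum_k\omega_k\,\varphi\Big(\frac u\tau-2k\Big),\qquad \delta\le\varepsilon\min\{\ell^m,\ \ell\tau^r,\ \tau\}.\tag{10}$$

Put $y=w-w^0-a'(p-p^0)$. For small $\varepsilon$, the implicit function theorem shows that $u/\tau$ is a function of $((p-z)/\ell,\,y/\tau)$ whose derivatives of each positive order are bounded. Hence $s-a$ is $\delta/\ell$ times a function of those variables that is bounded together with each of its derivatives.

The constants in conditions (a) and (b) are therefore at most $C\delta/\ell^m$ and $C\delta/(\ell\tau^r)$. Both are less than $b$ for small $\varepsilon$. Condition (9) holds if in addition $\delta\le\varepsilon\ell^2$.

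Changing one $\omega_k$ alters shares only where $|p-z|\le\ell$ and $|y-2k\tau|\le\tau$. For such a change,

$$\int|s-\tilde s|^2\le C\delta^2\ell^{d-2}\tau.\tag{11}$$

**Lower bound in Theorem 1.** Take $z=p^0$, $\ell=h_n$, $\tau=h_n^\gamma$, and $\delta=\varepsilon h_n^m$. Near the origin let $\psi$ be the product of its $i$-th and $j$-th arguments. All the conditions above hold, and (11) is at most $C\varepsilon^2/n$, so (7) holds for small $\varepsilon$.

At prices $p^0$ we have $u=w-w^0$ and $s=a$, whatever the $\omega_k$. If $|u-2k\tau|\le\tau/2$, changing $\omega_k$ changes $\sigma_{ij}(p^0,w)$ by at least $\varepsilon h_n^{m-2}$. With $w^0=w$ and $k=0$ this proves the bound at a fixed $w$.

For random $w$, include every $k$ whose interval meets $J-w^0$, and draw the $\omega_k$ as independent fair coins. With probability at least $1/3$, $|u-2k\tau|\le\tau/2$ for some $k$. Condition on $w$ and on the other coins, and apply the two-point argument. The error is then at least $\varepsilon h_n^{m-2}/2$ with average probability at least $1/12$, which exceeds $\alpha$. □

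**Lower bound in Theorem 2.** From now on let $0\le\psi\le1$, with $\psi=1$ on the ball of radius $1/2$. Take $z=p^1$ and fix $\ell_0<\min\{1,|p^1-p^0|\}$. Compare $f=0$ with the single term $k=0$ of (10), where $\ell\le\ell_0$ and $\delta=\varepsilon\ell\tau^r$. The two values of $\theta$ differ by $\delta$, and (11) is $C\varepsilon^2\ell^d\tau^{2r+1}$.

The choice $\ell=\ell_0$, $\tau=n^{-1/(2r+1)}$ satisfies (7), (9), and (10). It gives the bound $cn^{-r/(2r+1)}$.

The choice $\ell=h_n$, $\tau=h_n^\gamma$ satisfies (7) and (10), and gives $\delta=\varepsilon h_n^m$. It satisfies (9) if $m\ge2$. If $1\le m<2$, add to both alternatives the term

$$-\varepsilon_1\,\chi(p)\,(h_n^2+|p-p^1|^2)^{m/2},$$

where $\chi$ is smooth, compactly supported, and equal to one near $\bar{\mathcal P}$. The gradient of this term and its constant in (a) are $O(\varepsilon_1)$. Its Hessian is negative semidefinite near $\bar{\mathcal P}$ and is $O(\varepsilon_1)$ elsewhere. On $|p-p^1|\le h_n$ its eigenvalues are at most $-c\varepsilon_1h_n^{m-2}$. Choosing $\varepsilon_1$ small, and then $\varepsilon$ much smaller, restores (9). The term does not involve $u$, so it affects neither (b) nor (11). Thus the bound $ch_n^m$ holds for all $m\ge1$.

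When $N=4$ and $r=1$, many scales must be perturbed at once. Let $\ell_j=2^{-j}\ell_0$ run over the values that are at least $n^{-1/(6m)}$. Their number $M$ is of order $\log n$. Put

$$\delta=\varepsilon(n\log n)^{-1/3},\qquad\tau_j=\frac{\delta}{\varepsilon\ell_j},\qquad f(p,u)=\delta\sum_j\psi\Big(\frac{p-p^1}{\ell_j}\Big)\varphi\Big(\frac u{\tau_j}\Big).$$

Then $|\partial_uf|\le C\varepsilon\sum_j\ell_j\le C\varepsilon$, and $\sum_j\delta\ell_j^{-\max\{m,2\}}\le C\varepsilon$. So (a) and (9) hold.

The price gradients of the terms are supported in annuli that do not overlap. On the $j$-th annulus, $s-a$ is at most $C\delta/\ell_j$ in size. It is Lipschitz in income with constant $C\delta/(\ell_j\tau_j)=C\varepsilon$, and it vanishes outside an income interval of length $C\tau_j$. Hence (b) holds, and since $d=3$,

$$\int|s-a|^2\le C\sum_j\delta^2\ell_j\tau_j=CM\delta^3/\varepsilon\le C\varepsilon^2/n .$$

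Relative to $f=0$, $\theta$ changes by $M\delta$, which is of order $(\log^2n/n)^{1/3}$. □

The same alternatives give the lower bounds in the Corollary. When $m=r=1$, their shares are near $1/N$ and their income derivatives are small, so all goods are normal. When $m=\beta+1$ and $r=\beta$, the single terms have $\tau\le\ell$, so $s$ has smoothness $\beta$ in $(p,w)$ with constant $C\delta/(\ell\tau^\beta)=C\varepsilon$. In the last construction $s$ is Lipschitz in $(p,w)$ with constant $C\max_j\{\delta/\ell_j^2+\delta/(\ell_j\tau_j)\}\le C\varepsilon$.

**Proof of Theorem 3.** For (a) and (b) we squeeze a bundle of surfaces through a narrow neck. Let $\zeta$ be smooth, with $\zeta(u)=u$ on $[-\varepsilon,\varepsilon]$, $0\le\zeta'\le1$, and $|\zeta|\le2\varepsilon$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$. For $0<\eta<1/2$ put

$$G(p)=1-(1-\eta)\chi(p),\qquad f_0(p,u)=(G(p)-1)\,\zeta(u).$$

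Then $1+\partial_uf_0\ge G\ge\eta$, and the shares are $a+\zeta(u)\nabla G$. For small $\varepsilon$, not depending on $\eta$, conditions (a) and (9) hold.

(a) We may take $w=w^0$. Choose $\chi$ with $\chi(p^0)=1$ and $\partial_i\partial_j\chi(p^0)\ne0$. Compare this consumer with the one whose surfaces are all raised by $\eta\varepsilon$. At $x^0$ both have shares $a$. The first is on the surface $u=0$ and the second on the raised surface $u=-\varepsilon$, so their elasticities differ by at least $c\varepsilon$.

Each share is bounded and monotone in income. The translation therefore gives $\int|s-\tilde s|^2\le C\eta$. For every $n$, (7) holds once $\eta$ is small.

(b) Put $\psi_1(p)=\psi((p-p^1)/\ell_0)$. Let $\chi_0$ be a smooth, compactly supported function with values in $[0,1]$ that is one near the support of $\nabla\psi_1$ and zero at $p^0$ and $p^1$. Take $\chi=1-(1-\chi_0)^k$, where $k$ is an integer with $1-1/k\ge r$. Then $|\nabla G|\le CG^r$. At fixed prices,

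$$|s(p,w)-s(p,w')|\le|\nabla G|\min\{4\varepsilon,\ |w-w'|/G\}\le C\varepsilon^{1-r}|w-w'|^r .$$

So this consumer is in $\mathcal G(m,r)$.

The second consumer's surfaces are reconnected inside the neck. Define $f_1$ by

$$u+f_1(p,u)=U+f_0(p,U),\qquad U=u+\tfrac\varepsilon8\,\psi_1(p)\,\varphi(u/\varepsilon).$$

The map $u\mapsto U$ has derivative in $[\frac12,\frac32]$ and carries $[-\varepsilon,\varepsilon]$ onto itself. Thus $u+f_1=G(p)U$ on that interval and $f_1=f_0$ off it, so conditions (a) and (9) hold again.

At a given budget, the two share vectors differ by

$$\tfrac{\eta\varepsilon}8\,\varphi(u/\varepsilon)\,\nabla\psi_1(p).$$

Where this is not zero, $y=\eta U$. The difference is therefore Lipschitz in income with constant $C$, and it is bounded by $C\eta\varepsilon$. It follows that the second consumer is also in $\mathcal G(m,r)$, and that (7) holds for small $\eta$. Yet the values of $\theta$ differ by $\varepsilon/8$, whatever $\eta$.

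(c) Let $p^\perp$ be the component of $p-p^0$ orthogonal to $p^1-p^0$, and put $h=n^{-1/(2\beta+N-1)}$. Compare $s=a$ with

$$\tilde s(p,w)=a+\varepsilon h^\beta\,(p^1-p^0)\,\psi(p^\perp/h)\,\varphi(y/h).$$

For small $\varepsilon$ this has smoothness $\beta$. Its first derivatives are $O(\varepsilon)$, so its Slutsky matrix, which in share form is

$$\partial_p\tilde s+(\partial_w\tilde s)\tilde s'+\tilde s\tilde s'-\mathrm{diag}(\tilde s),$$

has a negative definite quadratic form. Also $\int_{\mathcal X}|\tilde s-a|^2\le C\varepsilon^2h^{2\beta+d}=C\varepsilon^2/n$, so (7) holds.

Along the solution of (2), $y$ grows at the constant rate $\varepsilon h^\beta|p^1-p^0|^2$ and stays below $h/2$. So $\theta$ changes by that amount. □

## Footnotes

1. The condition on the density of the errors is used only for lower bounds, and the normal law satisfies it. The upper bounds need only independent observations whose errors have conditional mean zero and bounded conditional variance.

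2. Normality makes $s_i\exp(w)$ and $(1-s_i)\exp(w)$ nondecreasing in $w$. It follows that $|s_i(p,w)-s_i(p,w')|\le|w-w'|$.

3. Let $\pi$ be the vector of $N$ price levels and put $C(\pi,u)=\pi_N\exp e(p,u)$. The Hessian of $\exp e$ in relative prices is congruent to $\nabla^2e+ss'-\mathrm{diag}(s)$, and the eigenvalues of $aa'-\mathrm{diag}(a)$ are at most $-N^{-2}$. So under (9), $C$ is concave, increasing, and linear homogeneous in $\pi$. It also increases continuously from $0$ to $\infty$ in $u$. It is therefore the expenditure function of the utility that assigns to a bundle $Q$ the supremum of $\exp(u)$ over those $u$ with $\pi'Q\ge C(\pi,u)$ for all $\pi$, or zero if there is none (Jehle and Reny, 2011, Sec. 2.1). This utility lies between two multiples of the Cobb–Douglas utility. The bounds on $1+\partial_uf$ make its logarithm Lipschitz in log quantities and strictly increasing along interior rays. Hence it is continuous and locally nonsatiated.
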